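\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\B}{\operatorname{B}}
\newcommand{\Uniform}{\operatorname{Uniform}}
\newcommand{\Bernoulli}{\operatorname{Bernoulli}}
\newcommand{\tr}{\operatorname{tr}}

\title{A short proof of the pivot count distributions for\\
Gaussian elimination with partial pivoting\\ on two random matrix ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) may exchange two rows at each step. Peca-Medlin described the resulting permutation and the number of exchanges, in exact arithmetic, for two random ensembles. If an $n\times n$ matrix has independent columns, and each of the first $n-1$ has iid absolutely continuous entries, then the permutation is uniform and $n$ minus the number of exchanges has the Stirling-1 distribution. For a Haar-butterfly matrix of order $N$, the permutation is a uniform butterfly permutation and the number of exchanges is $\frac N2\Bernoulli(1-\frac1N)$. We give a short, self-contained proof of both statements from one observation: if the rows are left in place, an elimination step applies the same linear map to all of them. The proof uses no triangular factors and no counting of cycles. It also avoids an incorrect independence claim in the original proof of the first statement.
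\end{abstract}

\section{Introduction and background}\label{sec:intro}

The standard direct solver for a dense linear system $A\V x=\V b$ is Gaussian elimination with partial pivoting (GEPP). Before clearing a column, GEPP brings the remaining row with the largest entry in that column into the pivot position. The outcome is a factorization $PA=LU$, in which the permutation matrix $P$ records these \emph{pivot movements}. Moving data can be expensive, and Parker \cite{Parker} proposed preconditioning with random butterfly matrices in order to do without pivoting. This raises the question of how many movements GEPP makes on a random input.

In \cite{PM}, Peca-Medlin answered this question for matrices with iid absolutely continuous entries within each of their independent columns, and for Haar-butterfly matrices. These are parts (I) and (II) of Theorem~\ref{thm:main} below. His argument for (I) combines an induction through Schur complements, a normal form for permutations as products of transpositions, the subgroup algorithm \cite{DS}, and a count of cycles. The induction asserts that the Schur complement inherits the independence hypothesis, which is not true in general (Example~\ref{ex:schur}). His argument for (II) starts from two results of Peca-Medlin and Trogdon \cite{PT}: explicit Kronecker formulas for the factors $P,L,U$, and a uniqueness theorem for GEPP factorizations without ties. A further induction then lists the transpositions that occur.

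In later work, Peca-Medlin and Zhong \cite{PZ1,PZ2} and Gunawan, Peca-Medlin and Zhong \cite{GPZ} describe the permutations in (II) by their action on binary digits. Together with the relation between movements and cycles, this shortens the last step. To identify the permutation, \cite{PZ1,GPZ} again verify explicit formulas for $L$ and $U$, now for a larger class of butterfly matrices, and appeal to the uniqueness theorem. Both papers quote the uniformity in (I) from \cite{PM}.

The goal of this paper is to prove the whole theorem directly from the definition of the algorithm. We leave the rows in place and eliminate the pivot row along with the others, so that each step applies one linear map to every row. In the absence of ties, such a procedure ignores the labels of the rows, which gives (I). It also preserves linear relations between rows, which gives (II). None of the results listed above is needed.

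Several of the ideas have precedents. Elimination by rank-one updates is classical, and Huang and Tikhomirov \cite[Section 2]{HT} analyze GEPP with the rows left unpermuted. The invariance of tie-free GEPP under reordering of rows is recorded in \cite{PT}, and \cite{GPZ} uses exchangeability for the first pivot. The independent Bernoulli trials in our proof of (I) are those of the Fisher--Yates shuffle \cite{FY} and of Feller's coupling \cite{Feller}. The formula for $P$ in Proposition~\ref{prop:half} is known from \cite{PT,PZ1}; our contribution there is the proof.

\subsection{Outline of paper}
Section~\ref{sec:results} defines the ensembles and states the theorem. Section~\ref{sec:perms} describes elimination in place and proves (I). Section~\ref{sec:butterfly} proves (II). Notation and our conventions for GEPP are collected in Appendix~\ref{app:prelim}.

\section{Distribution of GEPP pivot movements for two ensembles}\label{sec:results}

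\begin{definition}
For a square matrix $A$, write $P(A)$ for its GEPP permutation matrix factor and $\Pi(A)$ for the number of steps at which GEPP exchanges two distinct rows.
\end{definition}

The \emph{Stirling-1} variable $\Upsilon_n$ satisfies $\Prob(\Upsilon_n=k)=|s(n,k)|/n!$, where the unsigned Stirling numbers of the first kind are defined by
\begin{equation}\label{eq:stirling}
x(x+1)\cdots(x+n-1)=\sum_{k=1}^n|s(n,k)|\,x^k .
\end{equation}
For $N=2^n$, the \emph{Haar-butterfly} ensemble $\B_s(N,\Sigma_S)$ is the law of $B_n$, where $B_0=[1]$,
\begin{equation}\label{eq:butterfly}
B_j=\begin{bmatrix}\cos\theta_j&\sin\theta_j\\-\sin\theta_j&\cos\theta_j\end{bmatrix}\otimes B_{j-1},
\end{equation}
and the angles $\theta_j$ are iid uniform on $[0,2\pi)$. With $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the \emph{butterfly permutation matrices} $\mathcal P_N^{(B)}$ are the $N$ distinct matrices $X^{e_n}\otimes\cdots\otimes X^{e_1}$ with $e_j\in\{0,1\}$.

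\begin{theorem}[{\cite[Theorem 1]{PM}}]\label{thm:main}
\textup{(I)} Let $n\ge2$, and let $A$ be a random $n\times n$ matrix with independent columns. Suppose that each of the first $n-1$ columns has iid absolutely continuous entries. Then
\[
P(A)\sim\Uniform(\mathcal P_n)\qquad\text{and}\qquad \Pi(A)\sim n-\Upsilon_n .
\]
\textup{(II)} Let $N=2^n$ with $n\ge1$, and let $B\sim\B_s(N,\Sigma_S)$. Then
\[
P(B)\sim\Uniform(\mathcal P_N^{(B)})\qquad\text{and}\qquad \Pi(B)\sim\frac N2\Bernoulli\Bigl(1-\frac1N\Bigr).
\]
\end{theorem}

In (I), the entries may be real or complex, their law may change from column to column, and the law of the last column is arbitrary. The proofs of (I) and (II) are in Sections~\ref{sec:perms} and~\ref{sec:butterfly}. The next example, which they do not use, shows that the hypothesis of (I) cannot serve as an induction hypothesis.

\begin{example}\label{ex:schur}
Let $A$ be $3\times3$ with independent entries, uniform on $[1,2]$ in the first column and standard Gaussian elsewhere. After one GEPP step, the leading column of the remaining block has entries $Z_2-\ell_2Z_1$ and $Z_3-\ell_3Z_1$. Here the $Z_i$ are iid standard Gaussians, independent of the multipliers $\ell_2,\ell_3\in[\frac12,1]$. The two entries have covariance $\E[\ell_2\ell_3]\ge\frac14$, so they are dependent.
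\end{example}

\section{Permutations from GEPP and elimination in place}\label{sec:perms}

Label each row by its index in $A$. To learn which rows GEPP selects, there is no need to move them. For $k=1,\dots,n$, find the row $\V p$ whose current entry in column $k$ has the largest modulus, call its label $r_k$, and replace \emph{every} row $\V a$, including $\V p$ itself, by
\begin{equation}\label{eq:step}
T_k\V a=\V a-\frac{a_k}{p_k}\,\V p .
\end{equation}
A step is \emph{tie-free} if the largest modulus is positive and is attained only once; otherwise the procedure stops. We call $A$ tie-free if all $n$ steps are, and then call $(r_1,\dots,r_n)$ its \emph{pivot order}.

A selected row becomes zero and stays zero, while the rows not yet selected receive exactly the updates that GEPP gives them. Hence, on a tie-free matrix, GEPP selects the rows $r_1,\dots,r_n$ in this order. The matrix $P(A)$ has its ones at the entries $(k,r_k)$, and GEPP makes a movement at step $k$ exactly when row $r_k$ is not already in position $k$.

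\begin{lemma}\label{lem:ties}
A square matrix $A$ with independent absolutely continuous entries is almost surely tie-free.
\end{lemma}

\begin{proof}
Suppose the first $k-1$ steps are almost surely tie-free. Their selections and multipliers depend only on the first $k-1$ columns. Condition on these columns, and then on the entries $A_{r_1k},\dots,A_{r_{k-1}k}$. Only multiples of pivot rows have been subtracted, so each unselected row $i$ now has the entry $A_{ik}-b_i$ in column $k$, where $b_i$ is fixed by the conditioning. The moduli $|A_{ik}-b_i|$ are conditionally independent. They have no atoms, because a circle has zero area and meets the real line in at most two points. They are therefore almost surely positive and distinct, and step $k$ is tie-free.
\end{proof}

\subsection{Proof of (I) of Theorem~\ref{thm:main}}

\begin{proof}
Neither $P(A)$ nor $\Pi(A)$ depends on the last column, so we may replace that column by an independent standard Gaussian vector. Then $A$ is almost surely tie-free by Lemma~\ref{lem:ties}.

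Relabeling the rows by a fixed permutation $\sigma$ preserves the law of $A$ and turns the pivot order into $(\sigma(r_1),\dots,\sigma(r_n))$. All $n!$ pivot orders are thus equally likely, that is, $P(A)\sim\Uniform(\mathcal P_n)$.

Consequently, given $r_1,\dots,r_{k-1}$, the label $r_k$ is uniform among the $n-k+1$ unselected rows. The conditioning determines all earlier movements, and hence which one of these rows GEPP has in position $k$. So the events ``no movement at step $k$'', for $k=1,\dots,n$, are independent with probabilities $1/(n-k+1)$. Since $n-\Pi(A)$ counts these events, \eqref{eq:stirling} gives
\[
\E\,x^{\,n-\Pi(A)}=\prod_{m=1}^n\frac{x+m-1}{m}=\E\,x^{\Upsilon_n}. \qedhere
\]
\end{proof}

\begin{remark}
Absolute continuity was used only to give every circle in $\mathbb C$ probability zero. For real entries, it is therefore enough in (I) that their laws have no atoms.
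\end{remark}

\section{Butterfly permutations}\label{sec:butterfly}

The map $T_k$ in \eqref{eq:step} is linear, and it fixes every row vector whose $k$th entry is zero. These two facts determine the pivot order for one level of the recursion \eqref{eq:butterfly}.

\begin{proposition}\label{prop:half}
Let $C$ be a tie-free $m\times m$ matrix, and let $c,s\in\mathbb R$ satisfy $c^2+s^2=1$ and $|c|\ne|s|$. Put $e=0$ if $|c|>|s|$, and $e=1$ otherwise. Then
\[
B=\begin{bmatrix}cC&sC\\-sC&cC\end{bmatrix}
\]
is tie-free, and $P(B)=X^e\otimes P(C)$.
\end{proposition}

\begin{proof}
Let $H$ be the upper block row of $B$ if $e=0$ and the lower one if $e=1$, and let $K$ be the other block row. The left half of $H$ is a nonzero multiple of $C$, and
\begin{equation}\label{eq:relation}
K=tH+\begin{bmatrix}\V 0&\lambda C\end{bmatrix},\qquad |t|<1,\quad\lambda\neq0,
\end{equation}
where $(t,\lambda)=(-s/c,\,1/c)$ if $e=0$ and $(t,\lambda)=(-c/s,\,1/s)$ if $e=1$.

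For $k\le m$, the linear map $T_k$ fixes each row of $\begin{bmatrix}\V 0&\lambda C\end{bmatrix}$. Hence \eqref{eq:relation} continues to hold for the updated $H$ and $K$ throughout the first $m$ steps. At each of these steps, the candidates in $K$ are $t$ times the candidates in $H$. Since $|t|<1$, the steps are tie-free and select the rows of $H$ in the pivot order of $C$.

Every row of $H$ has now been a pivot, so $H=\V 0$, and \eqref{eq:relation} reads $K=\begin{bmatrix}\V 0&\lambda C\end{bmatrix}$. The last $m$ steps are therefore tie-free and select the rows of $K$, again in the pivot order of $C$. This says that $P(B)=X^e\otimes P(C)$.
\end{proof}

\subsection{Proof of (II) of Theorem~\ref{thm:main}}

\begin{proof}
Let $e_j$ be the indicator of $|\sin\theta_j|>|\cos\theta_j|$. The $e_j$ are iid $\Bernoulli(\frac12)$, and almost surely $|\sin\theta_j|\ne|\cos\theta_j|$ for all $j$. Applying Proposition~\ref{prop:half} at each level of \eqref{eq:butterfly} shows that $B=B_n$ is almost surely tie-free, with
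\[
P(B)=X^{e_n}\otimes\cdots\otimes X^{e_1}\sim\Uniform(\mathcal P_N^{(B)}).
\]
With probability $1/N$ all $e_j$ vanish, so $r_k=k$ for all $k$ and $\Pi(B)=0$. Otherwise $P(B)^2=\V I$ and $\tr P(B)=\prod_j\tr X^{e_j}=0$, so the map $k\mapsto r_k$ exchanges the indices in $N/2$ disjoint pairs. Take the steps in order. For a pair $k<l$, step $k$ swaps rows $k$ and $l$, which the steps belonging to other pairs have not moved. This puts both rows in their final positions, so step $l$ moves nothing. Each pair costs exactly one movement, and $\Pi(B)=N/2$.
\end{proof}

\appendix
\section{Notation and preliminaries}\label{app:prelim}

We write $\mathcal P_n$ for the set of $n\times n$ permutation matrices, $\otimes$ for the Kronecker product, and $\sim$ for equality in distribution. The abbreviation iid means independent and identically distributed. As in \cite{PM}, a real or complex random variable is absolutely continuous if it has a density with respect to Lebesgue measure on $\mathbb R$ or on $\mathbb C$, respectively.

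All arithmetic is exact. At step $k$, GEPP compares the entries of column $k$ in positions $k,\dots,n$ and takes one of largest modulus, the first in case of a tie. It exchanges the row containing this entry with the row in position $k$, and then subtracts multiples of the new $k$th row from the rows below it to clear column $k$. If all the candidates are zero, the step does nothing. The factor $P(A)$ is the product of the exchanges. For convenience we include a step $n$, which has a single candidate and never moves a row.

\begin{thebibliography}{10}

\bibitem{DS}
P.~Diaconis and M.~Shahshahani.
The subgroup algorithm for generating uniform random variables.
\emph{Probab. Engrg. Inform. Sci.} \textbf{1} (1987), 15--32.

\bibitem{Feller}
W.~Feller.
The fundamental limit theorems in probability.
\emph{Bull. Amer. Math. Soc.} \textbf{51} (1945), 800--832.

\bibitem{FY}
R.~A. Fisher and F.~Yates.
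\emph{Statistical Tables for Biological, Agricultural and Medical Research}.
Oliver and Boyd, 1938.

\bibitem{GPZ}
K.~Gunawan, J.~Peca-Medlin and C.~Zhong.
Random permutations using GEPP.
arXiv:2610.10481.

\bibitem{HT}
H.~Huang and K.~Tikhomirov.
Average-case analysis of the Gaussian elimination with partial pivoting.
arXiv:2206.01726.

\bibitem{Parker}
D.~S. Parker.
Random butterfly transformations with applications in computational linear algebra.
Technical report, UCLA, 1995.

\bibitem{PM}
J.~Peca-Medlin.
Distribution of the number of pivots needed using Gaussian elimination with partial pivoting on random matrices.
arXiv:2301.13452.

\bibitem{PT}
J.~Peca-Medlin and T.~Trogdon.
Growth factors of random butterfly matrices and the stability of avoiding pivoting.
arXiv:2203.15921.

\bibitem{PZ1}
J.~Peca-Medlin and C.~Zhong.
On the longest increasing subsequence and number of cycles of butterfly permutations.
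arXiv:2410.20952.

\bibitem{PZ2}
J.~Peca-Medlin and C.~Zhong.
Cycle statistics of butterfly permutations.
arXiv:2612.49419.

\end{thebibliography}
\end{document}
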